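# Exact Gaussian Samples from Truncated Data at a Constant Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the truncation of a Gaussian can be undone exactly. We receive samples from an unknown $d$-dimensional Gaussian conditioned on an arbitrary set $S$ of mass at least $\alpha$, together with a membership oracle for $S$.

Our main result is an algorithm that outputs $n$ independent samples whose law is *exactly* the untruncated Gaussian. In expectation it reads $\mathrm{poly}(1/\alpha)\,n+O_\alpha(1)$ truncated samples, with no dependence on the dimension or the covariance and no logarithmic factor. When only an $\epsilon$ fraction of the mass is missing, we show that the optimal number of inputs per output is $1+\widetilde\Theta(\epsilon)$.

Consequently, truncation increases the sample complexity of any estimation or testing problem about a Gaussian by at most a factor $\mathrm{poly}(1/\alpha)$. Our approach combines a Markov chain that preserves the unknown Gaussian with a recursive procedure that restores the mass the chain misses.

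## 1 Introduction

### 1.1 Background and Motivation

Data are *truncated* when observations outside some set $S$ are never recorded. Daskalakis, Gouleakis, Tzamos and Zampetakis [DGTZ18] gave the first efficient algorithm for estimating a high-dimensional Gaussian from such data. Given a membership oracle for a set of constant mass, it reaches total variation error $\tau$ with $\widetilde O(d^2/\tau^2)$ samples.

With complete data, many tasks need far fewer than $d^2$ samples. Under truncation each task has needed its own analysis, and gaps remain. The estimator of [BDNP21] for sparse graphical models uses at least $d$ samples, although $O(\log d)$ complete samples can reveal the graph. The mean tester of [CGWY25] assumes identity covariance, and its authors leave unknown covariance open.

One could instead repair the data and then use any existing method. Canonne, Gouleakis and Rubinfeld [CGR18] call such a procedure a *sampling corrector*. Their first open problem asks for further settings in which correcting is strictly cheaper than learning. For truncated Gaussians, learning the parameters and resampling costs order $d^2$ samples and still produces the wrong law. This leaves the following question.

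> *Can a constant number of truncated samples be turned into an exact sample from the untruncated Gaussian, in every dimension and for every truncation set of constant mass?*

### 1.2 Our Contribution

We answer this question affirmatively.

**Model.** Let $\gamma=\mathcal N(\mu,\Sigma)$ have unknown mean and unknown, possibly singular, covariance. Let $S\subseteq\mathbb R^d$ be measurable with $\gamma(S)\ge\alpha$. The algorithm knows $\alpha$, can query membership in $S$, and can read independent samples from the conditional law $\gamma_S$. It computes with real numbers and can draw uniform and standard normal variables.

**Definition 1 (Exact Corrector).** An exact corrector is an algorithm that, for every such pair $(\gamma,S)$ and every $n$, halts almost surely and outputs $n$ points with joint law $\gamma^n$.

**Theorem 1.** *There is an exact corrector that reads, in expectation, at most*
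$$\mathrm{poly}(1/\alpha)\cdot n+C_\alpha$$
*truncated samples, where $C_\alpha=\exp(\mathrm{poly}(1/\alpha))$. For every $\delta\in(0,1)$, with probability at least $1-\delta$ it performs at most $d\cdot\mathrm{poly}(nC_\alpha/\delta)$ arithmetic operations and oracle calls.*

When little mass is missing, almost no samples are lost.

**Theorem 2.** *Let $\alpha=1-\epsilon$, with $\epsilon>0$ below an absolute constant. There is an exact corrector that reads at most $(1+O(\epsilon\log^5(1/\epsilon)))\,n$ truncated samples in expectation.*

The next proposition shows that a polynomial dependence on $1/\alpha$ is necessary, and that the excess in Theorem 2 is optimal up to the power of the logarithm.

**Proposition 3.** *Already for $d=1$, the worst-case expected number of samples read by an exact corrector is $\Omega(n/\alpha^4)$. For $\alpha=1-\epsilon$ with $\epsilon$ small, it is at least $(1+\Omega(\epsilon\log^2(1/\epsilon)))\,n$. For $\alpha<1$, no exact corrector has a deterministic bound on the number of samples it reads.*

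If a small error is acceptable, the term $C_\alpha$ disappears and all bounds become deterministic.

**Corollary 4.** *For every $\delta\in(0,1)$ there is an algorithm that reads at most $\mathrm{poly}(1/(\alpha\delta))\cdot n$ truncated samples, runs in time $d\cdot\mathrm{poly}(n/(\alpha\delta))$, and outputs $n$ points whose joint law is within total variation distance $\delta$ of $\gamma^n$.*

Any procedure for complete Gaussian data can be run on this output. In particular, the following tasks are solvable from truncated data with probability $2/3$. Each sample bound is to be multiplied by $\mathrm{poly}(1/\alpha)$.

- Estimating $\mu$ in Mahalanobis norm and $\Sigma$ in relative operator norm, to error $\tau$, takes $O(d/\tau^2)$ samples. The estimators are the empirical moments of the output.
- Recovering a graphical model with degree $\Delta$ and partial correlations of magnitude at least $\kappa$ on its edges takes $O(\Delta\log d/\kappa^2)$ samples, using [MVL20].
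- Distinguishing $\mathcal N(0,I)$ from any $\mathcal N(\mu,\Sigma)$ with $\|\mu\|_2\ge\tau$ takes $O(\sqrt d/\tau^2)$ samples, using [CCK+21, DKP23]. For known truncation, this answers the question of [CGWY25].

Exactness gives more than sample bounds. Applied to the output of Theorem 1, the sample mean and sample covariance are unbiased, Student and Hotelling tests have exactly their nominal level, and exponentially small error probabilities are preserved.

We do not optimize the exponent of $1/\alpha$, which is much larger than $4$. The running time in Theorem 1 is heavy-tailed, and we bound its quantiles but not its expectation. Theorem 2 concerns samples only.

### 1.3 Related Work

The algorithm of [DGTZ18] was extended to exponential families in [LWZ23], and its dependence on $1/\alpha$ was made polynomial in [KKT25]. Unknown truncation sets from structured classes are studied in [KTZ19, LMZ24, LSSW26]. All of these works estimate parameters. From [DGTZ18] we take the use of anti-concentration to show that a set of non-trivial mass cannot hide any direction.

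The closest earlier result is due to Fotakis, Kalavasis and Tzamos [FKT20]. They generate untruncated samples from a truncated Boolean product distribution, assuming that the set is "fat", and observe that this transfers essentially every statistical task. Their method treats one independent coordinate at a time. We allow arbitrary correlations and assume only a lower bound on the mass of $S$.

Resampling data given a sufficient statistic is classical; see [BJ22]. The related goal of enlarging a complete dataset without learning is studied in [AGSV20]. Our Markov chain resembles the Kac model coupled to a reservoir [BLV14, BB22], except that it can exchange points only inside $S$.

Exact simulation from an unknown source is the subject of Bernoulli factories [KO94]. Our termination argument is of the kind used in coupling from the past [PW96] and in the recursive sampler of Anand and Jerrum [AJ22]. We also use the device of Besag and Clifford [BC89] of running a reversible chain backward once and then forward several times.

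## 2 Preliminaries and Notation

Write $a=\gamma(S)$. A point with law $\gamma$ is *clean*, and a *clean block* is a tuple of independent clean points. A *pool* is a tuple of $K\ge0$ points, viewed as the rows $x_1,\dots,x_K$ of a matrix $X$.

To *rotate* a pool is to replace $X$ by $OX$, where $O$ is Haar distributed on the group of orthogonal matrices satisfying $O\mathbf 1=\mathbf 1$. This preserves $\gamma^K$ for all $\mu$ and $\Sigma$. A function of pools is *invariant* if this group leaves it unchanged. The group contains the permutations. Each row of $O$ is uniform on
$$U_K=\{u\in\mathbb R^K:\ \langle u,\mathbf 1\rangle=1,\ \|u\|_2=1\}.$$
Such a row has the form $u=\mathbf 1/K+\sqrt{1-1/K}\,v$, with $v$ a uniform unit vector in $\mathbf 1^\perp$.

Our algorithms touch the data only by forming affine combinations and querying the oracle. They therefore commute with affine maps. In the analysis we assume $\gamma=\mathcal N(0,I_d)$, after replacing $d$ by the rank of $\Sigma$.

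We use two standard results.

**Fact 1 (Hypercontractivity; see [O'D14]).** If $Y,Y'$ are $\rho$-correlated standard Gaussian vectors, then $\mathbf E[f(Y)f(Y')]\le\|f\|_{1+|\rho|}^2$.

**Fact 2 ([Kin62]).** If a random walk started at $0$ has i.i.d. steps of mean $-\nu<0$ and variance $\sigma^2$, then its supremum has expectation at most $\sigma^2/(2\nu)$.

## 3 Technical Overview

### 3.1 Corrector Design

We split the target law into a common part and a rare part, and sample the two differently. The split is specified by a trial.

**Definition 2 (Trial).** A trial is a randomized procedure that receives a block of $D$ points, may query the oracle, and reads no samples. It returns a *value* in $(\mathbb R^d)^k$ and a label, *good* or *bad*. On a clean block the value must have law $\gamma^k$. The *defect* is the probability of the label bad on a clean block.

For a suitable trial we build two procedures, both of which may request clean points.

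- **Rare** returns a value or fails. For every measurable $E$, it returns a value in $E$ with probability exactly $\Pr[\text{value}\in E,\ \text{bad}]$.
- **Common** returns a sample from the law of the value conditioned on the label good.

A *round* runs Rare and then Common, on fresh inputs. It outputs the value of Rare if there is one, and the value of Common otherwise. Since Rare fails with probability $\Pr[\text{good}]$, a round supplied with clean points outputs exactly $\gamma^k$.

This is useful because a round can request fewer clean points than it produces. We use two kinds of rounds. A *seed round* usually requests none, but is expensive. A *growth round* is cheap, and requests slightly fewer than $k$ on average.

> **Algorithm 1: Exact Corrector**
>
> **Seed():** Perform a seed round, obtaining each clean point it requests from a recursive call to Seed(). Return the first point of its output.
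>
> **Pop():** Remove and return the top of the stack. If the stack is empty, return Seed().
>
> 1. Start with an empty stack.
> 2. Repeat $4n$ times: perform a growth round, obtaining clean points from Pop(), and push its $k$ output points.
> 3. Output the results of $n$ calls to Pop().

### 3.2 Roadmap of the Proof

The direct implementation of Rare runs the trial once, which always consumes a clean block. However, $b$ clean blocks have exponentially many weakly correlated affine combinations, and each combination is itself clean. We can therefore act only with probability $1/N$ and compensate by examining $N$ combinations. This loses the cases in which two combinations are bad together. That collision is a much rarer event about a larger Gaussian block, so we treat it in the same way, and continue indefinitely. The contributions telescope to the exact law (Lemma 1).

If $\alpha$ is close to $1$, the trial simply labels points outside $S$ as bad, and Theorem 2 follows. For general $\alpha$ we must first construct a trial with small defect. We use a chain on pools that inserts truncated samples, deletes points lying in $S$, and rotates. It is reversible with respect to the *untruncated* law, and a Poincaré inequality shows that it mixes at a dimension-free rate (Lemma 3 and Proposition 5).

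The output of this chain is only approximately Gaussian. It may have too much mass in some places, whereas Rare can only add mass. A rejection step removes the excess and leaves exactly the good part of a trial (Lemma 4). Finally, we show that the stack remains exactly i.i.d. and has positive drift, so that Seed() is rarely needed.

## 4 Exactness of the Corrector

### 4.1 Sampling the Rare Part

**Lemma 1 (Rare Part).** *Consider a trial on $D$ points with defect at most $\epsilon$, where $\epsilon$ is below an absolute constant. Rare can be implemented without truncated samples, so that the number $c$ of clean points it requests is determined by its own coins. One can guarantee either of the following.*

*(a) $\mathbf E[c^2]\le D^2\epsilon^{1/3}$. Moreover, for every $B\ge2$, except with probability $2/B$ it runs the trial at most $\mathrm{poly}(B)$ times and performs at most $dD\cdot\mathrm{poly}(B)$ further operations.*

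*(b) $\mathbf E[c]=O(D\epsilon\log^5(1/\epsilon))$.*

*Proof.* Take a sequence $\epsilon=\epsilon_0>\epsilon_1>\cdots\to0$, specified below, and set
$$\ell_j=\log\frac1{\epsilon_j},\qquad b_j=\lceil\ell_j^2\rceil+1,\qquad N_j=\Big\lfloor\frac{\epsilon_{j+1}}{41\epsilon_j^2}\Big\rfloor,\qquad D_j=D\prod_{i<j}b_i .$$
Trial $0$ is the given trial. Given trial $j$, which takes $D_j$ points, define *experiment $j$* as follows.

1. Take $b_j$ blocks $B_1,\dots,B_{b_j}$ of $D_j$ points each.
2. Draw $u_1,\dots,u_{N_j}$ independently and uniformly from $U_{b_j}$.
3. Run trial $j$, with independent coins, on each block $Y_i=\sum_su_{is}B_s$.

If the input is clean, so is each $Y_i$. *Trial $j+1$* performs experiment $j$ and returns the value of the first run. It is bad if the first run and at least one other run are bad.

*The defect of trial $j$ is at most $\epsilon_j$.* Assume this for $j$, and let $f(y)\in[0,1]$ be the probability that trial $j$ is bad on input $y$. Given $u_1,u_2$, the blocks $Y_1,Y_2$ are $\rho$-correlated with $\rho=\langle u_1,u_2\rangle$. By Fact 1, both runs are bad with probability at most
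$$\epsilon_j^{2/(1+|\rho|)}\le\epsilon_j^2\,e^{2\ell_j|\rho|}.$$
We have $|\rho|\le1/b_j+|z|$, where $z$ is distributed as a coordinate of a uniform unit vector in $\mathbb R^{b_j-1}$. Such a coordinate satisfies $\mathbf Ee^{sz}\le e^{s^2/(2(b_j-1))}$. Hence $\mathbf Ee^{2\ell_j|\rho|}\le2e^3<41$. A union bound over the other runs gives defect at most $41N_j\epsilon_j^2\le\epsilon_{j+1}$.

*The procedure.* Rare selects level $j$ with probability $1/N_j$, and fails with the remaining probability. At level $j$ it requests $c=D_{j+1}$ clean points and performs experiment $j$. If exactly one run is bad, it returns the value of that run. Otherwise it fails.

Let $\nu_j(E)=\Pr[\text{trial }j\text{ is bad and its value is in }E]$. The runs of an experiment are exchangeable, so level $j$ contributes
$$\frac1{N_j}\cdot N_j\cdot\Pr[\text{only the first run is bad, and its value is in }E]=\nu_j(E)-\nu_{j+1}(E).$$
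Since $\nu_j(E)\le\epsilon_j\to0$, these contributions sum to $\nu_0(E)$, as required.

*Costs.* For (a), take $\epsilon_{j+1}=\epsilon_j^{3/2}$. Then $N_j\ge\epsilon_j^{-1/2}/82$ and $\sum_{i\le j}\ell_i\le3\ell_j$. For small $\epsilon$ we have $\log b_i\le\ell_i/100$, so $D_{j+1}\le D\epsilon_j^{-0.03}$. Thus
$$\mathbf E[c^2]\le82D^2\sum_j\epsilon_j^{0.44}\le D^2\epsilon^{1/3}.$$
Level $j$ runs trial $0$ exactly $\prod_{i\le j}N_i\le(82N_j)^3$ times. Since $N_{j+1}\ge2N_j$, a level with $N_j\ge B$ is selected with probability at most $2/B$.

For (b), take $\epsilon_{j+1}=\epsilon_j/\ell_j^3$. Then $D_{j+1}/N_j\le82\epsilon_j\ell_j^3D_{j+1}$. The first of these bounds is $O(D\epsilon\ell_0^5)$, and consecutive bounds have ratio $\ell_j^{-6}\ell_{j+1}^3b_{j+1}=O(1/\ell_j)\le1/2$.

In both cases the estimates also give $\sum_j1/N_j\le1$, so the procedure is well defined. ∎

**Lemma 2 (Recursion).** *Suppose Common requests no clean points and $\mathbf E[c]<1$. Then Seed(), built from these rounds, halts almost surely, performs $1/(1-\mathbf E[c])$ rounds in expectation, and returns a point with law exactly $\gamma$.*

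*Proof.* Since $c$ is determined by fresh coins, the calls form a subcritical Galton–Watson tree. This gives the first two claims.

Consider the ideal procedure that replaces every call at depth $s$ by a clean point. By induction on $s$, its output has law $\gamma$. It agrees with Seed() unless the tree reaches depth $s$, which has probability at most $(\mathbf E[c])^s$. Let $s\to\infty$. ∎

**Proof of Theorem 2.** Use the trial with $D=k=1$ that returns its input and is bad outside $S$. Common reads and returns one truncated sample. Apply Lemmas 1(b) and 2, and call Seed() $n$ times. ∎

### 4.2 Mixing the Pool

From now on, let $C$ be a sufficiently large absolute constant and set
$$r=\lceil C/\alpha\rceil,\qquad k=r^{31},\qquad m=r^{32}.$$
Since $\log(r/\alpha^k)\le(k+1)\log r$ and $m=rk$, each of the finitely many polynomials appearing below satisfies
$$\mathrm{poly}(r/\alpha^k)\le e^{m/100}.\tag{1}$$

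**Proposition 5 (Mixing).** *There is a Markov kernel $Q$ on $(\mathbb R^d)^k$, reversible with respect to $\gamma^k$, such that*
$$\|Qf-\mathbf Ef\|_{L^2(\gamma^k)}\le e^{-4m}\qquad\text{for every }f\text{ with values in }[0,1].$$
*One application of $Q$ uses at most $\mathrm{poly}(r)$ truncated samples and $d\cdot\mathrm{poly}(r)$ operations, and no clean points.*

For $0<\lambda\le m$, consider the following chain on pools of size $K\le m$. A step rotates the pool, makes one exchange move, and rotates again. The exchange move is as follows.

- With probability $\lambda/(4m)$, append a truncated sample. If $K=m$, kill the chain instead.
- With probability $K/(4m)$, delete the last point if it lies in $S$.
- Otherwise, do nothing.

Put $M=\lambda/a$ and $\pi_K=e^{-M}M^K/K!$. Let $\pi$ be the law of a clean pool whose size is $K$ with probability $\pi_K$. The identity $M\pi_K=(K+1)\pi_{K+1}$ is detailed balance for the exchange move. That move holds with probability at least $1/2$, and rotation acts as an orthogonal projection.

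The transition operator $P$ is therefore a positive semidefinite contraction on the functions in $L^2(\pi)$ that vanish for $K>m$. For invariant $F$ in this space, $\langle F,(I-P)F\rangle=\mathcal E(F)/(4m)$, where
$$\mathcal E(F)=M\,\mathbf E_{X\sim\pi,\,x\sim\gamma}\big[\mathbf 1_S(x)\,(F(X,x)-F(X))^2\big].$$

The main analytic step is the following lemma, proved in Appendix B.

**Lemma 3 (Poincaré Inequality).** *If $M\in[k,k+1]$, then every invariant $F\in L^2(\pi)$ that vanishes for $K>m$ satisfies $\mathrm{Var}_\pi(F)\le m^2\mathcal E(F)$.*

*Proof of Proposition 5.* First suppose $M\in[k,k+1]$. Let $\varphi=\mathbf 1\{K\le m\}$, let $\Pi$ be the orthogonal projection onto $\varphi$, and put $P'=\Pi+(I-\Pi)P(I-\Pi)$. Lemma 3, applied to the rotation average of $F$, gives
$$\langle F,PF\rangle\le\Big(1-\frac1{4m^3}\Big)\|F\|^2\qquad\text{for }F\perp\varphi .$$
Also $(I-P)\varphi=\frac{\lambda}{4m}\mathbf 1\{K=m\}$, and $\pi(K\ge m)\le(eM/m)^m\le e^{-30m}$. Hence $\|P-P'\|\le2\|(I-P)\Pi\|\le e^{-15m}$. For $T=48m^4$ we obtain
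$$\|P^T-\Pi\|\le e^{-12m}+Te^{-15m}\le e^{-10m}.$$

Let $\widetilde P$ be $P^T$ restricted to transitions from size $k$ to size $k$. On $L^2(\gamma^k)$ it is within $e^{-10m}$, in operator norm, of the map $f\mapsto\sigma\mathbf Ef$. Here $\sigma=\pi_k/\pi(K\le m)\ge1/k$ by Stirling's formula.

For any $\lambda$, define $Q_\lambda$ by running $T$ steps and keeping the result if the chain is alive with size $k$. Otherwise, restore the initial pool. Thus
$$Q_\lambda f=\widetilde Pf+(1-\widetilde P1)f .$$
This is a reversible, positive semidefinite Markov kernel for every $\lambda$. If $M\in[k,k+1]$, $|f|\le1$ and $\mathbf Ef=0$, then
$$\langle f,(I-Q_\lambda)f\rangle=\mathbf E[f^2\widetilde P1]-\langle f,\widetilde Pf\rangle\ge\|f\|^2/k-2e^{-10m}.$$

Since $a$ is unknown, let $\bar Q$ choose $\lambda$ uniformly from $\{\alpha,2\alpha,\dots,h\alpha\}$, where $h=\lceil k/\alpha\rceil$, and apply $Q_\lambda$. At least one choice has $M\in[k,k+1]$. For $f$ as above,
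$$\|\bar Qf\|^2\le\langle f,\bar Qf\rangle\le\Big(1-\frac1{kh}\Big)\|f\|^2+\frac{2e^{-10m}}h .$$
The function $\bar Qf$ again has mean zero and is bounded by $1$, so we may iterate. The kernel $Q=\bar Q^{9mkh}$ satisfies $\|Qf\|^2\le e^{-9m}+2ke^{-10m}\le e^{-8m}$. Centering a $[0,1]$-valued function finishes the proof. ∎

An *approximate block* is the result of applying $Q$ to $k$ truncated samples. By reversibility, its density relative to $\gamma^k$ is $Q\mathbf 1_{S^k}/a^k$. Therefore
$$d_{\mathrm{TV}}(\text{approximate block},\gamma^k)\le\alpha^{-k}e^{-4m}\le e^{-3m}.\tag{2}$$

### 4.3 Sampling the Common Part

Both kinds of rounds start from an event $A\subseteq(\mathbb R^d)^k$ of mass $p=\gamma^k(A)\ge\beta$ whose conditional law we can sample.

- For seed rounds, $A=S^k$ and $\beta=\alpha^k$. A conditional sample consists of $k$ truncated samples.
- For growth rounds, $A=\{x_k\in S\}$ and $\beta=\alpha$. A conditional sample consists of $k-1$ clean points and one truncated sample.

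**Lemma 4 (Common Part).** *In either case there is a trial on $D=\mathrm{poly}(r/\beta)$ points, with defect at most $e^{-m}$, for which Common is a rejection sampler. Each attempt uses one sample from $\gamma^k$ conditioned on $A$, uses at most $\mathrm{poly}(r/\beta)$ further truncated samples, and is accepted with probability at least $1-1/(10k)$. The trial and each attempt take $d\cdot\mathrm{poly}(r/\beta)$ operations.*

*Proof.* Put $\eta=1/(40k)$, $L=\lceil64m/(\beta\eta^2)\rceil$ and $q=Q\mathbf 1_A$. We can flip a coin of bias $q(X)$ by applying $Q$ to $X$ and testing membership in $A$.

A *pilot* is a variable $t=\max\{\beta/2,(1-2\eta)\hat p\}$, where $\hat p$ is the fraction of $L$ independent approximate blocks that lie in $A$. By (2) and the Chernoff bound,
$$\Pr\big[t\notin[(1-3\eta)p,\,(1-\eta)p]\big]\le2Le^{-3m}.\tag{3}$$

*An attempt* proceeds as follows.

1. Draw a fresh pilot $t$.
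2. Draw $X'$ from $\gamma^k$ conditioned on $A$, and draw $X\sim Q(X',\cdot)$.
3. Draw $Z\sim1+\mathrm{Bin}(L-1,q(X))$.
4. Accept $X$ with probability $(tL/Z)\,\mathbf 1\{Z\ge tL\}$.

By reversibility, $X$ has density $q/p$ relative to $\gamma^k$. Binomial probabilities satisfy $q\,\mathrm{Bin}(L-1,q;z-1)=(z/L)\,\mathrm{Bin}(L,q;z)$. So the law of $(t,X,Z)$ on the event of acceptance is
$$\frac tp\,\Pr(dt)\;\gamma^k(dX)\;\mathrm{Bin}(L,q(X);z)\;\mathbf 1\{z\ge tL\}.\tag{4}$$

Now let $X^*\sim\gamma^k$ and $Z^*\sim\mathrm{Bin}(L,q(X^*))$. Independently, let $t^*$ have the size-biased law $t\Pr(dt)/\mathbf Et$. By (4), an accepted pool has the law of $X^*$ given $Z^*\ge t^*L$. The acceptance probability is $(\mathbf Et/p)\Pr[Z^*\ge t^*L]$.

The event $Z^*<t^*L$ implies one of the following three events.

- $t^*>(1-\eta)p$. By (3), this has probability at most $4Le^{-3m}/\beta$.
- $q(X^*)<(1-\eta/2)p$. By Proposition 5, this has probability at most $2e^{-4m}/(\eta\beta)$.
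- $q(X^*)\ge(1-\eta/2)p$ but $Z^*<(1-\eta/2)q(X^*)L$. By the Chernoff bound, this has probability at most $e^{-4m}$.

By (1), $\Pr[Z^*<t^*L]\le e^{-2m}$. Together with (3), this shows that the acceptance probability is at least $(1-3\eta)(1-e^{-2m})^2\ge1-4\eta$.

*The trial* takes its first $k$ points as its value $X^*$. It generates $Z^*$ using $L$ applications of $Q$. It generates $t^*$ by drawing $\lceil4m/\beta\rceil$ pilots, keeping each with probability equal to its value, and taking the first one kept.

These steps need at most $n_0=\mathrm{poly}(r/\beta)$ truncated samples, which the trial simulates from its own block. It divides the remaining points into $n_0$ groups of size $\lceil3m/\alpha\rceil$, assigned in advance to their uses, and takes from each group the first point in $S$. The label is bad if some group misses $S$, if no pilot is kept, or if $Z^*<t^*L$. The defect is at most $3e^{-2m}\le e^{-m}$.

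Given that every group meets $S$, the simulated samples are i.i.d. from $\gamma_S$ and independent of $X^*$. Given also that a pilot is kept, $(X^*,Z^*,t^*)$ has exactly the law described above. So the value conditioned on the label good has the law of an accepted pool. ∎

### 4.4 Proof of Theorem 1

Build both kinds of rounds from Lemma 4 and Lemma 1(a), with $\epsilon=e^{-m}$. By (1),
$$\mathbf E[c]\le\mathbf E[c^2]\le D^2e^{-m/3}\le1/8 .$$
By Lemma 2, Seed() is exact and reads $\mathrm{poly}(r/\alpha^k)=\exp(\mathrm{poly}(1/\alpha))$ samples in expectation. We may therefore regard the stack as infinite and initially filled with independent clean points. Each initial point is generated by Seed() when it is first popped.

**Exactness.** Let $G_s$ be the number of attempts made by Common in growth round $s$. We claim that after round $s$ the stack is an i.i.d. sequence with law $\gamma$, independent of $(G_1,\dots,G_s)$.

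Assume the claim holds before the round. The number of pops is a stopping time, so the unread part of the stack is i.i.d. and independent of the round. The output has law $\gamma^k$. It is also independent of $G_s$, because Common is always run, is independent of Rare, and returns a value independent of its number of attempts. Pushing the output proves the claim. In particular, the final $n$ pops have law $\gamma^n$.

**Number of samples.** The claim also shows that the $G_s$ are i.i.d. geometric variables. By Lemma 4,
$$\mathbf E[(k-1)G_s]\le k-\tfrac78,\qquad\mathrm{Var}[(k-1)G_s]\le k .$$
The numbers $c_s$ of points requested by Rare are i.i.d. as well, since they depend only on fresh coins. Round $s$ pops $(k-1)G_s+c_s$ points and pushes $k$. Define
$$W=\sup_{j\ge0}\sum_{s\le j}\big((k-1)G_s-k+\tfrac12\big)+\sup_{j\ge0}\sum_{s\le j}\big(c_s-\tfrac14\big).$$
Fact 2, applied to each walk separately, gives $\mathbf EW\le2k$.

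After $j$ rounds, pops exceed pushes by at most $W-j/4$. During a round the excess is thus at most $W+k$, and after the final $n$ pops it is at most $W$. The number of calls from Pop() to Seed() is the largest excess, so its expectation is at most $3k$.

Whether a call is made is decided before that call begins. By Wald's identity, these calls read at most $C_\alpha=\exp(\mathrm{poly}(1/\alpha))$ samples in expectation. The growth rounds make at most $8n$ attempts in expectation, each reading $\mathrm{poly}(1/\alpha)$ samples.

**Running time.** The expected number of rounds and attempts, including recursive ones, is $O(n+k)$. Take $B$ to be a large multiple of $(n+k)/\delta$. By Markov's inequality and Lemma 1(a), with probability $1-\delta$ there are at most $B$ rounds and attempts, and every call to Rare obeys its bound for this $B$. The stated time follows. ∎

**Proof of Corollary 4.** Run Algorithm 1 with $\alpha\delta$ in place of $\alpha$, and replace Seed() by the first point of an approximate block. Couple each such point to a clean point using (2). By Wald's identity, this run differs from the exact run with probability at most $3ke^{-3m}\le\delta/2$.

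Except with probability $\delta/2$, the exact run makes $O(n/\delta)$ attempts in growth rounds, pops $O(k/\delta)$ initial points, and obeys Lemma 1(a) in every growth round with $B=O(n/\delta)$. Stop with an arbitrary output if any of these limits would be exceeded. ∎

## A Additional Notation

On pools of size $K$, let $\nabla F$ be the $K\times d$ matrix with rows $\nabla_iF$. Matrix norms below are Frobenius norms. Set
$$\mathcal L_i=x_i\cdot\nabla_i-\Delta_i,\qquad\mathcal L=\sum_i\mathcal L_i .$$
These operators are diagonal in the Hermite basis, with eigenvalues equal to the degree in $x_i$ and the total degree, respectively. We have
$$\mathbf E\|\nabla F\|^2=\langle F,\mathcal LF\rangle,\qquad\mathbf E\|\nabla^2F\|^2\le\|\mathcal LF\|^2,$$
and likewise for each single point. The operator $\mathcal L$ commutes with rotations, so its spectral projections preserve invariance.

For $X\sim\pi$ of size $K$, and an independent $x\sim\gamma$, the Poisson weights give
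$$M\,\mathbf E[\Phi(X,x)]=\mathbf E[K\,\Phi(X)]\tag{5}$$
for every nonnegative function $\Phi$ of pools. We write $H(X,x)=F(X,x)-F(X)$, so that $\mathcal E(F)=M\,\mathbf E[\mathbf 1_S(x)H^2]$.

Throughout Appendix B, $M\in[k,k+1]$ and $\omega=a^2M/m$. Thus $r^{-3}\le\omega\le1$.

## B Mixing the Pool

### B.1 Two Consequences of Rotation

The first lemma says that an invariant function spreads its degree evenly over the points.

**Lemma 5.** *An invariant polynomial $F$ on pools of size $K\ge1$ satisfies*
$$K\|\mathcal L_KF\|^2\le\frac3K\|\mathcal LF\|^2+2\langle F,\mathcal LF\rangle .$$

*Proof.* The case $K=1$ is immediate. Otherwise, let $u$ be uniform on $U_K$. We claim that every $K\times K$ matrix $V$ satisfies
$$\mathbf E(u^\top Vu)^2\le\frac{(\mathrm{tr}\,V)^2+2\|V\|^2}{K^2}.\tag{6}$$
We may assume $V$ is symmetric. Since $\mathbf E[uu^\top]=I/K$, the mean of $u^\top Vu$ is $\mathrm{tr}\,V/K$. Let $J$ be the projection onto $\mathbf 1^\perp$, and expand $u=\mathbf 1/K+\sqrt{1-1/K}\,v$. The terms linear and quadratic in $v$ are uncorrelated. The first has variance $4\|JV\mathbf 1\|^2/K^3$, and the second has variance at most $2\|JVJ\|^2/K^2$. Their sum is at most $2\|V\|^2/K^2$, proving (6).

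Now take $V_{ij}=(x_i-\nabla_i)\cdot\nabla_jF$, so that $\mathrm{tr}\,V=\mathcal LF$. If a rotation $O$ has last row $u$, invariance gives $(\mathcal L_KF)(OX)=u^\top V(X)u$. Gaussian integration by parts in $x_i$ gives
$$\mathbf EV_{ij}^2\le\mathbf E\|\nabla_jF\|^2+\mathbf E\|\nabla_i\nabla_jF\|^2 .$$
Hence $\mathbf E\|V\|^2\le K\langle F,\mathcal LF\rangle+\|\mathcal LF\|^2$. Averaging (6) over $X$ proves the lemma. ∎

**Lemma 6 (Anti-concentration).** *Let $K\ge4$ and $B\in\mathbb R^{K\times d}$. Let $u$ be uniform on $U_K$, and let $g\sim\mathcal N(0,I_d)$ be independent of $u$. Every event $E$ of probability $w$ satisfies*
$$\mathbf E[\mathbf 1_E\,(u^\top Bg)^2]\ge2^{-15}w^5\|B\|^2/K .$$

*Proof.* Assume $B\ne0$. For a fixed nonzero $b\in\mathbb R^K$, we can write $\langle u,b\rangle=\bar b+s\zeta$ with $s\ge0$ and $\bar b^2+s^2=\|b\|^2/K=:R^2$. Here $\zeta$ is a coordinate of a uniform point on the sphere of radius $\sqrt{K-1}$ in $\mathbb R^{K-1}$. Its density is symmetric, unimodal, and at most $1/2$.

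Let $t<1/3$. If $s\ge R/2$, the density of $\langle u,b\rangle$ is at most $1/R$. Otherwise $[-tR,tR]$ is at distance at least $R/2$ from $\bar b$, and unimodality gives the same bound on that interval. So for all $t>0$,
$$\Pr\big[|\langle u,b\rangle|\le t\|b\|/\sqrt K\big]\le3t .$$

Next, $\mathbf E\exp(-y\|Bg\|^2/\|B\|^2)\le(1+2y)^{-1/2}$ for $y>0$. Markov's inequality with $y=1/(2t^2)$ gives $\Pr[\|Bg\|\le t\|B\|]\le2t$.

Use these two bounds with $t=w/12$ and $t=w/8$, respectively. On a part of $E$ of probability at least $w/2$, we get $|u^\top Bg|\ge w^2\|B\|/(96\sqrt K)$. ∎

### B.2 Functions of Bounded Degree

**Lemma 7.** *Let $\Lambda\ge m$. Suppose $F$ is invariant, vanishes for $K>m$, and is a polynomial of degree at most $\Lambda$ at each size. Put $\Gamma=\mathbf E_\pi\|\nabla F\|^2$. Then*
$$\mathcal E(F)\ge2^{-68}\omega^{10}\,\frac m\Lambda\,\Gamma .$$

*Proof.* We may assume $\Lambda\mathcal E(F)\le\omega m\Gamma/4$, since otherwise the claim holds. Put $\kappa=2^{-34}\omega^5$ and $\theta_K=\sqrt{\kappa K/\Lambda}$. With $g\sim\gamma$ and $u$ uniform on $U_K$, define
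$$w_K(x)=\mathbf 1_S(x)\Pr_g[x\cos\theta_K+g\sin\theta_K\in S],\qquad w(X)=\mathbf E_u\,w_K(u^\top X).$$
For $K\le m+1$ we have $\cos\theta_K\ge0$, so the Hermite expansion of $\mathbf 1_S$ gives $\mathbf Ew_K\ge a^2$.

*Step 1: the gradient cannot concentrate where $w$ is small.* The function $\|\nabla F\|^2$ is invariant. Using (5) and $w_{K+1}\le\mathbf 1_S$, we get
$$\begin{aligned}\mathbf E[Kw(X)\|\nabla F\|^2]&\ge M\,\mathbf E\big[w_{K+1}(x)\|\nabla_XF(X,x)\|^2\big]\\&\ge\tfrac12Ma^2\Gamma-M\,\mathbf E\big[\mathbf 1_S(x)\|\nabla_XH\|^2\big].\end{aligned}$$
For fixed $x$ and $K$, the function $H$ has degree at most $\Lambda$ in $X$. The last term is therefore at most $\Lambda\mathcal E(F)$, and the right side is at least $\omega m\Gamma/4$.

Let $Y=(K/m)\,w(X)\,\mathbf 1\{K\ge4\}$. Since $\omega m\ge24$, we have $\mathbf E[Y\|\nabla F\|^2]\ge(\omega/4-3/m)\Gamma\ge\omega\Gamma/8$. By Jensen's inequality,
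$$\mathbf E[Y^5\|\nabla F\|^2]\ge(\omega/8)^5\,\Gamma .\tag{7}$$

*Step 2: perturb the last point.* Let $X'$ be $X$ with $x_K$ replaced by $x_K'=x_K\cos\theta_K+g\sin\theta_K$. Let $E$ be the event that both $x_K$ and $x_K'$ lie in $S$. Compare both pools with the pool obtained by deleting their last point. By (5),
$$\mathbf E\big[K\mathbf 1_E\,(F(X')-F(X))^2\big]\le4\mathcal E(F).\tag{8}$$

Write $F(X')-F(X)=\theta_K\,g\cdot\nabla_KF+\mathcal R$. At fixed size, consider the stationary process
$$\phi(\theta)=F(x_1,\dots,x_{K-1},\,x_K\cos\theta+g\sin\theta).$$
Its second derivative at zero is $(g^\top\nabla_K^2F\,g-\Delta_KF)-\mathcal L_KF$. By stationarity, for every $\theta$,
$$\mathbf E\,\phi''(\theta)^2=2\,\mathbf E\|\nabla_K^2F\|^2+\|\mathcal L_KF\|^2\le3\|\mathcal L_KF\|^2 .$$
Taylor's formula gives $\mathbf E[\mathcal R^2\mid K]\le\frac34\theta_K^4\|\mathcal L_KF\|^2$. Now use Lemma 5, the bound $\|\mathcal LF\|^2\le\Lambda\langle F,\mathcal LF\rangle$, and $K\le m\le\Lambda$. This yields
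$$\mathbf E[K\mathcal R^2]\le4\kappa^2\,\frac m\Lambda\,\Gamma .\tag{9}$$

*Step 3: the linear term is large.* Replace $X$ by its rotation $OX$, where $O$ has last row $u$. The last point becomes $u^\top X$, and $g\cdot\nabla_KF$ becomes $u^\top\nabla F(X)\,g$. Given $X$, the event $E$ now has probability $w(X)$. By Lemma 6,
$$\mathbf E\big[K\theta_K^2\mathbf 1_E\,(g\cdot\nabla_KF)^2\big]\ge\frac{2^{-15}\kappa}\Lambda\,\mathbf E\big[\mathbf 1\{K\ge4\}\,Kw(X)^5\|\nabla F\|^2\big].$$
Since $Kw(X)^5\ge mY^5$ for $K\le m$, inequality (7) bounds this below by $2^{-30}\kappa\omega^5m\Gamma/\Lambda$. Combining this with (8) and (9),
$$4\mathcal E(F)\ge\big(2^{-31}\kappa\omega^5-4\kappa^2\big)\frac m\Lambda\,\Gamma=2^{-66}\omega^{10}\,\frac m\Lambda\,\Gamma .\qquad∎$$

### B.3 Proof of Lemma 3

We split $F$ into bands of comparable degree, in the manner of IMS localization [CFKS87]. Let $\xi$ be uniform on $[0,1)$ and define
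$$\chi_j(s)=\mathbf 1\{\lfloor\log(s+m)+\xi\rfloor=j\},\qquad F_j=\chi_j(\mathcal L)F,\qquad\Psi=\Big\langle F,\frac{\mathcal L}{\mathcal L+m}F\Big\rangle_\pi .$$
Every degree $s$ in band $j$ satisfies $s+m\le\Lambda_j\le e(s+m)$, where $\Lambda_j=e^{j+1-\xi}$. Apply Lemma 7 to each nonzero $F_j$. Since $\omega^{10}m\ge r^2$ and $r$ is large,
$$\sum_j\mathcal E(F_j)\ge2^{-70}\omega^{10}m\,\Psi\ge10\,\Psi .\tag{10}$$

We next bound the same sum from above. On functions of $(X,x)$, write $\mathcal L=\mathcal L_X+\mathcal L_x$. Then
$$F_j(X,x)-F_j(X)=\chi_j(\mathcal L_X)H+\big(\chi_j(\mathcal L)-\chi_j(\mathcal L_X)\big)F(X,x).$$
The projections $\chi_j(\mathcal L_X)$ sum to the identity and commute with multiplication by $\mathbf 1_S(x)$. Hence
$$\sum_j\mathcal E(F_j)\le2\mathcal E(F)+2M\sum_j\mathbf E\Big[\big((\chi_j(\mathcal L)-\chi_j(\mathcal L_X))F(X,x)\big)^2\Big].$$

Consider a Hermite component of $F(X,x)$ with total degree $s$ and degree $l$ in $x$. It contributes to the last sum only if $s$ and $s-l$ lie in different bands, and then it contributes twice its squared norm. Over $\xi$, this happens with probability
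$$\min\Big\{1,\ \log\frac{s+m}{s+m-l}\Big\}\le\frac{2l}{s+m}.$$
By (5) and permutation symmetry,
$$M\,\mathbf E\Big[F(X,x)\,\frac{\mathcal L_x}{\mathcal L+m}F(X,x)\Big]=\sum_K\pi_K\,K\Big\langle F,\frac{\mathcal L_K}{\mathcal L+m}F\Big\rangle_{\gamma^K}=\Psi .$$
Thus $\mathbf E_\xi\sum_j\mathcal E(F_j)\le2\mathcal E(F)+8\Psi$. Together with (10), this gives $\Psi\le\mathcal E(F)$.

Let $f(K)=\mathbf E[F\mid K]$ and $\widetilde F=F-f(K)$. Every Hermite component of $\widetilde F$ has degree at least one, so
$$\|\widetilde F\|^2\le(m+1)\Psi\le(m+1)\,\mathcal E(F).\tag{11}$$

It remains to bound the variance of $f$. We have
$$a\,(f(K+1)-f(K))=\mathbf E[\mathbf 1_S(x)H\mid K]-\mathbf E[\mathbf 1_S(x)\widetilde F(X,x)\mid K].$$
In the last term, symmetry and centering let us replace $\mathbf 1_S(x)$ by the average of $\mathbf 1_S-a$ over all $K+1$ points. That average has variance at most $a/(K+1)$. By Cauchy–Schwarz,
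$$(f(K+1)-f(K))^2\le\frac2a\Big(\mathbf E[\mathbf 1_S(x)H^2\mid K]+\frac{\mathbf E[\widetilde F(X,x)^2\mid K]}{K+1}\Big).$$
The Poisson Poincaré inequality [Kla85] states that $\mathrm{Var}\,f(K)\le M\,\mathbf E(f(K+1)-f(K))^2$. With (5), it gives $\mathrm{Var}\,f(K)\le(2/a)(\mathcal E(F)+\|\widetilde F\|^2)$. By (11),
$$\mathrm{Var}_\pi(F)=\|\widetilde F\|^2+\mathrm{Var}\,f(K)\le\frac{7m}\alpha\,\mathcal E(F)\le m^2\mathcal E(F).\qquad∎$$

## C Lower Bounds

### C.1 Proof of Proposition 3

Let $\gamma=\mathcal N(0,1)$, and choose $S=[-t,t]$ with $\gamma(S)>\alpha$. Then $\gamma'=\mathcal N(0,\sigma^2)$ is also admissible for $\sigma$ near $1$. Suppose an exact corrector reads $\bar n<\infty$ samples in expectation under $\gamma$. The oracle is the same in both instances, so data processing and Wald's identity give
$$n\,\mathrm{KL}(\gamma\,\|\,\gamma')\le\bar n\,\mathrm{KL}(\gamma_S\,\|\,\gamma'_S).$$
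Both families are exponential, with sufficient statistic $x^2$ and the same natural parameter. Letting $\sigma\to1$ yields
$$\bar n\ge\frac{2n}{\mathrm{Var}_{\gamma_S}(x^2)} .$$

For $\alpha\le1/4$, take $\gamma(S)=2\alpha$. Then $t=O(\alpha)$ and the variance is at most $t^4$, so $\bar n=\Omega(n/\alpha^4)$. For larger $\alpha$ the variance is $O(1)$ and the same bound holds.

For $\alpha=1-\epsilon$, take $\gamma(S)=1-\epsilon/2$, so that $t^2=\Theta(\log(1/\epsilon))$. Then
$$\mathrm{Var}_{\gamma_S}(x^2)\le\mathbf E_{\gamma_S}(x^2-1)^2\le\frac{2-(\epsilon/2)(t^2-1)^2}{1-\epsilon/2}=2-\Omega\big(\epsilon\log^2(1/\epsilon)\big).$$

Finally, the likelihood ratio of $\gamma_S$ and $\gamma_S'$ is bounded above and below, because $S$ is bounded. If a corrector read a bounded number of samples, the same would hold for its two output laws. This is false for $\gamma$ and $\gamma'$ when $\sigma\ne1$. ∎
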